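# Sharp Best-Case Rates of Hybrid Algorithms for Common Best Proximity Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the two hybrid algorithms of Puangpee and Suantai can approach a common best proximity point of $S,T:U\to V$ when $d=d(U,V)>0$. Our lower bounds hold instance by instance and for all control parameters. Suppose that the best proximity set of $T$ has finite dimension $k$ and that its point nearest to the initial guess $x_0$ is not a solution. Then the number of steps that the shrinking algorithm needs for accuracy $\varepsilon$ is at least a constant times an explicit integral, which grows at least like $\varepsilon^{-k}$. This is the exact order in finite dimension, under linear error bounds and with parameters bounded away from $1$. For the CQ algorithm, let $q$ be the solution nearest to $x_0$ and let $R=\|q-x_0\|>0$. The error is always at least $(1/R+2n/d)^{-1}$, and equality occurs in dimension one. If the proximal part of $U$ has dimension at least two and $q$ belongs to infinitely many of the sets $Q_n$, then $\limsup n^{1/3}\|x_n-q\|\ge (Rd^2/6)^{1/3}$. This constant is optimal.

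2020 *Mathematics Subject Classification.* Primary 47J26; Secondary 41A25, 47H09

*Keywords.* hybrid algorithm, common best proximity point, rate of convergence, lower bound

## 1. Introduction

Let $U$ and $V$ be nonempty, closed and convex subsets of a real Hilbert space $H$, and suppose that $d:=d(U,V)>0$. A mapping $T:U\to V$ then has no fixed point, and one looks instead for an element of
$$Best_U(T):=\{x\in U:\|x-Tx\|=d\}.$$
Such *best proximity points* lie in the *proximal part* $U_0$ of $U$, which consists of the points at distance $d$ from some point of $V$. The set $V_0$ is defined in the same way.

In fixed point theory, strong convergence is often obtained by the CQ method of Nakajo and Takahashi [1] or by the shrinking projection method of Takahashi *et al.* [2]. Versions for best proximity points were proposed by Jacob *et al.* [3], Suparatulatorn and Suantai [4] and Pant *et al.* [5]. In 2019, Puangpee and Suantai [6] gave two algorithms for finding a point of $\Omega:=Best_U(S)\cap Best_U(T)$. Their CQ algorithm starts from $x_0\in U_0$ and reads
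$$\begin{cases} z_n=\beta_nP_Vx_n+(1-\beta_n)Tx_n,\qquad y_n=\alpha_nz_n+(1-\alpha_n)Sx_n,\\ C_n=\{u\in U_0:\|y_n-u\|\le\|x_n-u\|+d,\ \|z_n-u\|\le\|x_n-u\|+d\},\\ Q_n=\{u\in U_0:\langle u-x_n,x_n-x_0\rangle\ge0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{CQ}$$
Their shrinking algorithm starts from $x_0\in H$, $C_1=U_0$, $x_1=P_{C_1}x_0$ and reads
$$\begin{cases} z_n=\beta_nx_n+(1-\beta_n)P_UTx_n,\qquad y_n=\alpha_nP_Vz_n+(1-\alpha_n)Sx_n,\\ C_{n+1}=\{u\in C_n:\|y_n-u\|\le\|x_n-u\|+d,\ \|z_n-u\|\le\|x_n-u\|\},\\ x_{n+1}=P_{C_{n+1}}x_0.\end{cases}\tag{SP}$$
No rates are proved in [6]. The experiments there favour (SP), and the authors note that performance depends on the parameters. This raises the question of how much can be gained from better parameters or stronger assumptions on the mappings.

A worst-case example cannot answer this question, which calls for a *best-case* analysis. Bauschke *et al.* [7] carried out such an analysis for alternating projections and the Douglas–Rachford method in the plane. For hybrid methods, the closest lower bounds that we know are Pang's examples [8] of slow convergence of Haugazeau's algorithm. They concern particular instances and half-space cuts. In Lipschitz global optimization, Hansen *et al.* [9] and Bachoc *et al.* [10] described the cost of an individual instance by a singular integral; see also Zhao [11]. We borrow from that literature the idea of comparing coverings and packings with an integral.

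The aim of this paper is to find sharp best-case bounds for (SP) and (CQ). To our knowledge, none were known for cuts containing the additive term $d$. Theorem 3.1 treats (SP) when $S$ is not redundant and $Best_U(T)$ is finite-dimensional. It gives a lower bound that is attained, up to a constant, by every finite-dimensional instance that is regular in the sense of Definition 2.3. Theorem 3.5 treats (CQ) when $\dim U_0\ge2$ and the sets $Q_n$ do not permanently lose the point $P_\Omega x_0$. It shows that the order $n^{-1/3}$ cannot be improved and identifies the best constant. In Section 4 we recover the first entries of a table in [6] and give an example in which the ranking of the two algorithms is reversed.

## 2. Preliminaries

Following [4], we call $T:U\to V$ *best proximally nonexpansive* if $Best_U(T)\neq\emptyset$ and $\|Tx-Tz\|\le\|x-z\|$ for all $x\in U$ and $z\in Best_U(T)$. Throughout the paper we assume that:

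- $d>0$ and $\Omega\ne\emptyset$;
- $S$ and $T$ are best proximally nonexpansive and map $U_0$ into $V_0$;
- $\alpha_n,\beta_n\in[0,1]$ and $x_0\notin\Omega$.

We write $B(x,r)$ for the closed ball and $b_+=\max\{b,0\}$. The dimension of a convex set is that of its affine hull. The letters $c$ and $M$ denote positive constants that may change from line to line. The notation $f\asymp g$ means $cg\le f\le Mg$, and $f\sim g$ means $f/g\to1$.

The first lemma is well known; see [12].

**Lemma 2.1.** *Let $v$ be the element of least norm in $\overline{V-U}$. Then $U_0=U\cap(V-v)$, $V_0=U_0+v$ and $v\perp U_0-U_0$. Moreover, $P_Vx=x+v$ and $P_U(x+v)=x$ for $x\in U_0$.*

*Proof.* For $x\in U$ and $y\in V$, we have $\|y-x\|=d$ if and only if $y-x=v$. This gives everything except the orthogonality. If $x,x'\in U_0$, then $v\pm(x-x')\in V-U$, so $\langle v,\pm(x-x')\rangle\ge0$. □

Thus $S_0x:=Sx-v$ and $T_0x:=Tx-v$ are quasi-nonexpansive self-mappings of $U_0$. Their fixed point sets are $Best_U(S)$ and $Best_U(T)$, which are therefore closed and convex. We put
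$$F=Best_U(T),\qquad D(u)=\operatorname{dist}(u,\Omega),\qquad q=P_\Omega x_0,\qquad R=\|q-x_0\|.$$

Let $x$, $x+w$ and $u=x+h$ belong to $U_0$, and let $y=x+w+v$. By Lemma 2.1, $\|y-u\|^2=\|w-h\|^2+d^2$. Hence the inequality $\|y-u\|\le\|x-u\|+d$ is equivalent to
$$d\|h\|+\langle w,h\rangle\ge\tfrac12\|w\|^2.\tag{1}$$
In other words, it removes the *hole*
$$E(x,w):=\{x+h:\ h\in H,\ d\|h\|+\langle w,h\rangle<\tfrac12\|w\|^2\}.$$
We call $w$ *admissible at* $x$ if $\|x+w-z\|\le\|x-z\|$ for all $z\in\Omega$, that is,
$$\|w\|^2\le2\langle w,z-x\rangle\quad\text{for all }z\in\Omega.\tag{2}$$
In this case $\|w\|\le2D(x)$.

**Lemma 2.2.** *Let $w$ be admissible at $x$ and let $E=E(x,w)$.*

*(i) If $u\notin E$, then $\|u-x\|\ge\frac{\|w\|^2}{2(d+\|w\|)}$. If $u\in E$ and $\|w\|<d$, then $\|u-x\|<\frac{\|w\|^2}{2(d-\|w\|)}$.*

*(ii) If $u\in E$, then $d\|u-x\|<\|w\|D(u)$. In particular, $E\cap\Omega=\emptyset$.*

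*(iii) If $u\in E$ and $D(u)\le d/8$, then $E\subset B(x,6D(u)^2/d)$.*

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality. For $u\in E$, (2) gives
$$d\|u-x\|<\tfrac12\|w\|^2-\langle w,u-x\rangle\le\langle w,P_\Omega u-u\rangle,$$
which proves (ii). In (iii), we get $\|w\|\le2\|u-x\|+2D(u)\le\frac14\|w\|+2D(u)$. Hence $\|w\|\le\frac83D(u)\le d/3$, and (i) applies. □

For both algorithms, define
$$a_n=(1-\beta_n)(T_0x_n-x_n),\qquad w_n=\alpha_na_n+(1-\alpha_n)(S_0x_n-x_n),\qquad W_n=\max\{\|a_n\|,\|w_n\|\}.$$
By convexity, $x_n+a_n$ and $x_n+w_n$ lie in $U_0$, and $a_n,w_n$ are admissible at $x_n$. Put $E_n=E(x_n,w_n)$. In (CQ) we have
$$C_n=U_0\setminus\big(E(x_n,a_n)\cup E_n\big),$$
and in (SP) we have
$$C_{n+1}=(C_n\cap G_n)\setminus E_n,\qquad G_n:=\{u:\langle a_n,u-x_n\rangle\ge\tfrac12\|a_n\|^2\}\supset F.\tag{3}$$

When $0<\|w\|<d$, the hole is a bounded neighbourhood of $x$. So the closed sets $C_n$ need not be convex, although convexity is asserted in [6]. We define a *run* to be an infinite sequence in which each projection is *any* nearest point.

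If the set projected onto is nonempty, a nearest point exists when $\dim U_0<\infty$. It also exists when $U_0$ is a closed affine subspace. Indeed, take $P_{U_0}x_0$ as the origin. The problem is invariant under the orthogonal maps of $U_0$ that fix the finitely many vectors in the constraints, so it reduces to their span and at most one further direction.

The following condition is used only for the matching upper bounds.

**Definition 2.3.** The data are *regular* if $\limsup\alpha_n<1$, $\limsup\beta_n<1$, and there is $\kappa>0$ such that
$$\operatorname{dist}(x,F)\le\kappa\|x-T_0x\|,\qquad D(x)\le\kappa\max\{\|x-S_0x\|,\|x-T_0x\|\}$$
for all $x\in U_0\cap B(x_0,R)$.

These error bounds hold for affine mappings of a finite-dimensional affine subspace $U_0$. They also hold for $S=P_\Omega+v$ and $T=P_F+v$, where $\Omega\subset F\subset U_0$ are arbitrary nonempty closed convex sets. For regular data there is $n_0$, depending only on the parameters, such that
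$$\operatorname{dist}(x_n,F)\le M\|a_n\|,\qquad D(x_n)\le MW_n\tag{4}$$
whenever $n\ge n_0$ and $x_n\in B(x_0,R)$.

## 3. Main Results

We begin with (SP). Put
$$f=P_Fx_0,\qquad \gamma=R-\|f-x_0\|,\qquad K=F\cap B(x_0,R).$$
We have $\gamma>0$ exactly when $f\notin Best_U(S)$, that is, when the target $q$ cannot be found by ignoring $S$. If $\gamma>0$ and $k=\dim F$ is finite, then $k\ge1$ and $K$ has positive $k$-dimensional volume $|K|$. In this case we define
$$I(\varepsilon)=\int_K\frac{\mathrm du}{(D(u)+\varepsilon)^{2k}}.$$

**Theorem 3.1.** *Suppose that $\gamma>0$ and $k=\dim F<\infty$.*

*(i) There is $c>0$, depending only on $k,d,R,\gamma$, such that for every run of (SP) and $0<\varepsilon\le\gamma/4$,*
$$D(x_n)\le\varepsilon\quad\Longrightarrow\quad n\ge c\,I(\varepsilon).$$

*(ii) If $\dim U_0<\infty$ and the data are regular, there is $M$ such that for every run of (SP) and $0<\varepsilon\le1$,*
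$$\#\{n:D(x_n)>\varepsilon\}\le M\,I(\varepsilon).$$

*Proof.* (i) Let $\lambda=2\varepsilon/\gamma\le1/2$ and $K'=(1-\lambda)K+\lambda f$. Then $K'\subset F\cap B(x_0,R-2\varepsilon)$. If $D(x_n)\le\varepsilon$, then $\operatorname{dist}(x_0,C_n)=\|x_n-x_0\|\ge R-\varepsilon$, so $K'$ misses $C_n$. The half-spaces in (3) remove no point of $F$. Therefore $E_1,\dots,E_{n-1}$ cover $K'$.

Let $K''=\{u\in K':D(u)\le d/8\}$, and let $\omega_k$ be the volume of the unit ball of $\mathbb R^k$. If $E_i$ meets $K''$, put $\delta=\inf_{E_i\cap K''}D\ge2\varepsilon$. Lemma 2.2(iii) gives $E_i\subset B(x_i,6\delta^2/d)$, whence
$$\int_{E_i\cap K''}D(u)^{-2k}\,\mathrm du\le\omega_k(6/d)^k.$$
Summing over $i$ and adding the integral over $K'\setminus K''$, we obtain
$$\int_{K'}D(u)^{-2k}\,\mathrm du\le(n-1)\,\omega_k(6/d)^k+\omega_kR^k(8/d)^{2k}\le Mn.$$
On the other hand, for $u\in K$,
$$D((1-\lambda)u+\lambda f)\le D(u)+2R\lambda\le\frac{4R}{\gamma}(D(u)+\varepsilon).$$
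A change of variables shows that the integral over $K'$ is at least $2^{-k}(\gamma/(4R))^{2k}I(\varepsilon)$. This proves (i).

(ii) By (3) and Lemma 2.2(ii), $\Omega\subset C_n$. Hence $x_n\in B(x_0,R)$, $D(x_n)\le2R$ and $W_n\le4R$.

Let $x\in B(x_0,R)$ and $\eta=\operatorname{dist}(x,F)$. The point $(\gamma P_Fx+\eta f)/(\gamma+\eta)$ lies in $K$. Since $\|P_Fx-f\|\le R$, it is within $\eta R/\gamma$ of $P_Fx$. Thus
$$\operatorname{dist}(x,K)\le(1+R/\gamma)\operatorname{dist}(x,F).\tag{5}$$
Put $\sigma_n=\operatorname{dist}(x_n,K)+D(x_n)^2$, so that $\sigma_n\le\bar\sigma:=2R+4R^2$. If $l>n\ge n_0$, then $x_l\in G_n\setminus E_n$. By Lemma 2.2(i), (4) and (5),
$$\|x_l-x_n\|\ge\max\Big\{\frac{\|a_n\|}2,\frac{\|w_n\|^2}{2(d+4R)}\Big\}\ge c\,(\|a_n\|+W_n^2)\ge c\,\sigma_n.\tag{6}$$

Let $J=\{n\ge n_0:D(x_n)>\varepsilon\}$ and $\Delta_n=K\cap B(P_Kx_n,\sigma_n)$. The set $\Delta_n$ contains the image of $K$ under the homothety with centre $P_Kx_n$ and ratio $\sigma_n/\bar\sigma$. So $|\Delta_n|\ge c\sigma_n^k$, and
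$$\#J\le M\int_K\ \sum_{n\in J:\ u\in\Delta_n}\sigma_n^{-k}\ \mathrm du.\tag{7}$$
Fix $u\in K$. Every index in this sum satisfies $\|u-x_n\|\le2\sigma_n$ and
$$D(u)+\varepsilon\le2D(x_n)+2\sigma_n\le M\sqrt{\sigma_n}.$$
For $t>0$, consider the indices in the sum with $t\le\sigma_n<2t$. By (6), the corresponding points are $ct$-separated, and they lie in $U_0\cap B(u,4t)$. Since $\dim U_0<\infty$, their number is bounded independently of $t$ and $u$. Summing over the dyadic values $t\ge c(D(u)+\varepsilon)^2$, we bound the integrand in (7) by $M(D(u)+\varepsilon)^{-2k}$. The indices $n<n_0$ are absorbed because $I(\varepsilon)\ge I(1)>0$. □

**Corollary 3.2.** *Suppose that $\gamma>0$ and $k=\dim F<\infty$. Then there is $c>0$ such that every run of (SP) satisfies $D(x_n)\ge c\,n^{-1/k}$ for all $n\ge1$. If $F$ and $\Omega$ are affine subspaces and $j=\dim\Omega$, then*
$$I(\varepsilon)\asymp\varepsilon^{-(k+j/2)}\qquad(\varepsilon\to0).$$

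*Proof.* For $\varepsilon\le1$, the set $q+\varepsilon(K-q)\subset K$ has volume $\varepsilon^k|K|$, and $D\le2R\varepsilon$ on it. Hence $I(\varepsilon)\ge c\varepsilon^{-k}$, and the first assertion follows from Theorem 3.1(i).

In the affine case, $K$ is the ball in $F$ with centre $f$ and radius $\|q-f\|$, and $q=P_\Omega f$. Choose orthonormal coordinates $(\xi,\zeta)\in\mathbb R^j\times\mathbb R^{k-j}$ on $F$ with $q=0$ and $\Omega=\{\zeta=0\}$. Then $f=(0,\zeta_0)$ with $\zeta_0\ne0$. Scaling $\xi$ by $\sqrt\varepsilon$ and $\zeta$ by $\varepsilon$ gives
$$\varepsilon^{k+j/2}I(\varepsilon)=\int_{\|\xi\|^2\le2\langle\zeta,\zeta_0\rangle-\varepsilon\|\zeta\|^2}\frac{\mathrm d\xi\,\mathrm d\zeta}{(1+\|\zeta\|)^{2k}}.$$
The right side is positive and increases as $\varepsilon\downarrow0$. It is at most $M\int_{\mathbb R^{k-j}}\|\zeta\|^{j/2}(1+\|\zeta\|)^{-2k}\,\mathrm d\zeta<\infty$. □

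The exponent does not involve $\dim U_0$. Nevertheless, finite dimensionality cannot be omitted from Theorem 3.1(ii).

**Proposition 3.3.** *Suppose that $\gamma>0$ and that one of the following holds:*

*(a) $K$ is not compact;*

*(b) $\dim U_0=\infty$, and $F$ contains an interior point of $U_0$ relative to the closed affine hull of $U_0$.*

*Then every run of (SP) satisfies $\inf_nD(x_n)>0$.*

*Proof.* Let $\Pi_n=U_0\cap G_1\cap\dots\cap G_{n-1}$, a convex set containing $F$. We claim that there is $\chi>0$ such that every set $\Pi_n\cap B(x_0,R-\gamma/2)$ contains an infinite $\chi$-separated subset.

In case (a), take such a subset of $(K+f)/2$. In case (b), move the given interior point towards $f$ to obtain an interior point $f'\in F$ with $\|f'-x_0\|<R-\gamma/2$. Choose $\chi$ so that the relative ball of radius $\chi$ about $f'$ lies in $U_0\cap B(x_0,R-\gamma/2)$. Then use the points $f'+\chi\phi_i$, where $\{\phi_i\}$ is an orthonormal sequence parallel to $U_0$ and orthogonal to $a_1,\dots,a_{n-1}$.

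Fix $\lambda\in(0,1)$ with $2R\lambda\le d/8$ and $48R^2\lambda<d\chi$. The homothety with centre $q$ and ratio $\lambda$ produces infinitely many $\lambda\chi$-separated points of $\Pi_n\cap B(x_0,R-\lambda\gamma/2)$, at each of which $D\le2R\lambda$. By Lemma 2.2(iii), each hole contains at most one of them. Hence one of them lies in $C_n$, and $D(x_n)\ge R-\|x_n-x_0\|\ge\lambda\gamma/2$. □

We now turn to (CQ). Write $s_n=\|x_{n+1}-x_n\|$ and $r_n=\|x_n-x_0\|$. Since $x_{n+1}\in Q_n$, we have $r_{n+1}^2\ge r_n^2+s_n^2$.

Suppose that $h\ne0$, $x_n+h\in Q_n$ and $\|x_n+h-x_0\|\le r_{n+1}$. For $0\le t<1$, the point $x_n+th$ belongs to $Q_n$ and is closer to $x_0$ than $x_{n+1}$ is. It therefore lies in one of the two holes. Letting $t\to1$, we obtain
$$d\|h\|+\langle w,h\rangle\le\tfrac12\|w\|^2\quad\text{for some }w\in\{a_n,w_n\}.\tag{8}$$
Lemma 2.2(i), and (8) with $h=x_{n+1}-x_n$, give
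$$\frac{W_n^2}{2(d+W_n)}\le s_n\le\frac{W_n^2}{2(d-W_n)},\tag{9}$$
where the upper bound requires $W_n<d$.

**Proposition 3.4.** *Every run of (CQ) satisfies $D(x_n)\ge(1/R+2n/d)^{-1}$ for all $n\ge0$.*

*Proof.* If $s_n>0$, then $x_{n+1}$ lies in the closure of one of the two holes. Lemma 2.2(ii) gives $ds_n\le2D(x_n)D(x_{n+1})$, and this also holds if $s_n=0$. Hence $D(x_n)\le D(x_{n+1})(1+2D(x_n)/d)$. By induction, $D(x_n)>0$ and $1/D(x_{n+1})\le1/D(x_n)+2/d$. □

In higher dimensions the algorithm is much slower, because it moves around each hole almost tangentially to a sphere centred at $x_0$. The convergence proof in [6] rests on the inclusion $\Omega\subset Q_n$ for all $n$, which is derived there from the convexity of $C_n$. We take a weak form of this inclusion as a hypothesis. It is verified directly in Example 4.1.

**Theorem 3.5.** *Suppose that $\dim U_0\ge2$. Let $\{x_n\}$ be a run of (CQ) such that $q\in Q_n$ for infinitely many $n$.*

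*(i) We have*
$$\limsup_{n\to\infty}n^{1/3}\|x_n-q\|\ge\Big(\frac{Rd^2}{6}\Big)^{1/3}.$$

*(ii) If $\Omega=\{q\}$ and the data are regular, then $\|x_n-q\|\asymp n^{-1/3}$.*

*Proof.* (i) Put $e_n=\|x_n-q\|$, which is positive by Proposition 3.4. We may assume that $e_n\to0$, so that $r_n\uparrow R$. We consider only large $n$, omit the index $n$, and use a prime for the index $n+1$. The constants in $O(\cdot)$ do not depend on $n$. Let
$$\nu=\frac{x-x_0}{r},\qquad p=q-x,\qquad\tau=\langle p,\nu\rangle,\qquad p^\perp=p-\tau\nu,\qquad\rho=\|p^\perp\|,\qquad h=x'-x.$$
Then $e^2=\tau^2+\rho^2$ and
$$g:=R^2-r^2=e^2+2r\tau\le2Re.\tag{10}$$
Moreover, $q\in Q_n$ if and only if $\tau\ge0$. By (9) and $W\le2e$, we have $s=O(e^2)$.

In Steps 1–4 we fix a large $n$ with $\tau\ge0$. If $s=0$, the conclusions of Steps 3 and 4 are trivial. So we assume that $s>0$ and put
$$\theta=h/s,\qquad b=\langle p^\perp,\theta\rangle\in[-\rho,\rho].$$

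*Step 1. The move is almost tangential.* Consider the convex set $Z=\{u\in U_0:\langle u-x,\nu\rangle=0\}$, which contains $x$. The segment $[x_0,q]$ meets $Z$ at
$$u_0=q+\frac{\tau}{r+\tau}(x_0-q)=x+\hat p,\qquad\text{where }\hat p=\frac r{r+\tau}\,p^\perp.$$
Since $\dim U_0\ge2$, we can fix, independently of $n$, a point $x_*\in U_0\cap B(x_0,R/2)$ off the line through $x_0$ and $q$. Let $\ell>0$ be the distance from $x_0$ to the line through $q$ and $x_*$.

As $\langle x_*-x,\nu\rangle\le R/2-r<0\le\tau$, the segment $[x_*,q]$ meets $Z$ at a point $u_1$. We have $\|u_0-u_1\|\ge\ell\tau/(r+\tau)$ and $\|u_0-x\|=r\rho/(r+\tau)$. Hence $Z$ contains a segment of length at least $ce$ starting at $x$.

The point of this segment at distance $\bar s=W^2/(2(d-W))=O(e^2)$ from $x$ lies in $C_n\cap Q_n$, by Lemma 2.2(i). The minimality of $x'$ and (9) now give
$$s^2\le g-g'=2r\langle h,\nu\rangle+s^2\le\bar s^{\,2}=(1+O(e))s^2.\tag{11}$$
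In particular,
$$0\le\langle\theta,\nu\rangle=O(es),\qquad e'^2=e^2-2sb+(1+O(e^2))s^2,\qquad e'^2\le e^2-2sb+s^2.\tag{12}$$

*Step 2. We show that*
$$s\le\Big(\frac2d+O(e)\Big)(\tau^2+b_+^2).\tag{13}$$
Put $t=b_++s$. Since $t^2=b_+^2+O(es)$, it suffices to prove (13) with $t$ in place of $b_+$. If $\|\hat p\|<t$, this follows from (9) and $W^2\le4(\tau^2+\rho^2)$.

Suppose that $\|\hat p\|\ge t$. Let $\hat b=\langle\hat p,\theta\rangle$ and $\xi=\hat p-t\theta$. Then $\hat b\le b_+<t$, and
$$\langle\xi,\theta\rangle=\hat b-t<0,\qquad\|\xi\|^2\ge2t(t-\hat b).$$
Reflect $h$ in the hyperplane $\xi^\perp$. The result is
$$\tilde h=h+\mu\xi=\Big(1-\frac{\mu t}s\Big)h+\mu\hat p,\qquad\mu=\frac{2s(t-\hat b)}{\|\xi\|^2}.$$
Since $0<\mu\le\mu t/s\le1$, the vector $\tilde h$ is a convex combination of $0$, $h$ and $\hat p$. Hence $x+\tilde h\in Q_n$ and $\langle\tilde h,\nu\rangle\le\langle h,\nu\rangle$. Also $\|\tilde h\|=s$, so $\|x+\tilde h-x_0\|\le r'$. By (8) for $\tilde h$ and (1) for $h$, some $w\in\{a_n,w_n\}$ satisfies
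$$ds+\langle w,\tilde h\rangle\le\tfrac12\|w\|^2\le ds+\langle w,h\rangle.$$
It follows that $s\le\|w\|^2/(2(d-2e))$ and $\langle w,\xi\rangle\le0$. By (2),
$$\|w\|^2\le2\langle w,p\rangle\le2\langle w,p-\xi\rangle,$$
so $\|w\|\le2\|p-\xi\|$. Finally,
$$p-\xi=\tau\nu+t\theta+\frac\tau{r+\tau}\,p^\perp,$$
and (12) gives $\|p-\xi\|^2\le(1+O(e))(\tau^2+t^2)$. This proves (13).

*Step 3. We show that $\tau'\ge0$.* By (10)–(12),
$$2r'\tau'=g'-e'^2\ge2r\tau+2sb-3s^2.\tag{14}$$
If $b\ge\tau$, then (13) gives $s=O(eb)$, so $2sb\ge3s^2$. If $b<\tau$, then $s=O(\tau^2)$, so $2sb-3s^2=O(e\tau^2)$. In both cases $\tau'\ge0$. By the hypothesis and induction, $\tau_n\ge0$ for all large $n$.

*Step 4. A potential function.* Fix $A>2/d$ and $\eta\in(0,1)$, and put
$$\Phi=(1-\eta)g-\frac A3\rho^3.$$
We show that, for large $n$,
$$\Phi-\Phi'\le(A^2+O(e))\,\tau^2e^2.\tag{15}$$
By (13), $s\le A(\tau^2+\rho b_+)\le Ae^2$. If $b\ge0$, then $s^2\le As\tau^2+A\rho sb$. If $b<0$, then $s\le A\tau^2$, so $s^2-A\rho sb\le A^2\tau^2(\tau^2+\rho^2)$. In both cases,
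$$s^2\le A^2\tau^2e^2+A\rho sb.\tag{16}$$

Next, $\|\nu'-\nu\|=O(s)$, and so (12) gives $\langle h,\nu'\rangle=O(s^2)$. Therefore
$$\tau'-\tau=\langle p,\nu'-\nu\rangle-\langle h,\nu'\rangle=O(es),\qquad (p^\perp)'=p^\perp-h+O(es).\tag{17}$$
Thus $\rho'-\rho=O(s)$ and $\tau'^2-\tau^2=O(s^2+\tau^2e^2)$. Together with (12), this yields
$$\rho^2-\rho'^2=2sb+O(s^2+\tau^2e^2).$$
Consequently,
$$\rho^3-\rho'^3=\tfrac32\rho(\rho^2-\rho'^2)-(\rho-\rho')^2\big(\rho'+\tfrac\rho2\big)=3\rho sb+O(e)(s^2+\tau^2e^2).$$
Combining this with (11) and (16), we get
$$\Phi-\Phi'\le(-\eta+O(e))s^2+(A^2+O(e))\tau^2e^2,$$
which implies (15).

*Step 5. Summation.* By Step 3 and (10), $g\ge e^2$ and $0\le\tau\le g/(2r)$ for all large $n$. Hence $\rho^3\le eg$ and $\Phi\sim(1-\eta)g$. Also $g-g'=O(e^4)$, so $g'\sim g$. Dividing (15) by $\Phi\Phi'$, we obtain
$$\frac1{\Phi_{n+1}}-\frac1{\Phi_n}\le\Big(\frac{A^2}{4R^2(1-\eta)^2}+o(1)\Big)e_n^2.$$
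Since $1/\Phi_n\to\infty$, the sums $\Sigma_n=\sum_{i<n}e_i^2$ tend to infinity. Summing and using $g_n\le2Re_n$, we find $\liminf e_n\Sigma_n\ge2R(1-\eta)/A^2$. Letting $A\downarrow2/d$ and $\eta\downarrow0$ gives
$$\liminf_{n\to\infty}e_n\Sigma_n\ge\frac{Rd^2}2.\tag{18}$$
If $L=\limsup n^{1/3}e_n$ is finite, then $\limsup e_n\Sigma_n\le3L^3$. Hence $L^3\ge Rd^2/6$.

(ii) The inclusion $q\in Q_n$ implies $r_n\le R$. As $\{r_n\}$ is nondecreasing, $r_n\le R$ for all $n$, and $\sum s_n^2\le R^2$. By (4) and (9), $s_n\ge ce_n^2$ for large $n$. Thus $e_n\to0$, and all the estimates above apply.

By (10), $g-g'\ge s^2\ge cg^4$, so $g'^{-3}-g^{-3}\ge3c$. Hence $g_n$ and $\tau_n$ are $O(n^{-1/3})$. By (13), $ce^2\le\tau^2+b_+^2$. So there is $M_0\ge1$ such that $e_n\ge M_0n^{-1/3}$ forces $b\ge ce$. For such large $n$, (12) gives
$$e'^2\le e^2(1-ce)\le e^2(1-cn^{-1/3}),$$
and therefore $(n+1)^{1/3}e_{n+1}\le n^{1/3}e_n$. For the other large $n$, the estimate $e'\le e+O(e^2)$ gives $(n+1)^{1/3}e_{n+1}\le2M_0$.

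It follows that $e_n=O(n^{-1/3})$. Then $\Sigma_n=O(n^{1/3})$, and (18) yields $e_n\ge cn^{-1/3}$. □

## 4. Examples

The first example shows that the constants in Proposition 3.4 and Theorem 3.5 are optimal for all $R,d>0$.

**Example 4.1.** *Let $X$ be a real Hilbert space of dimension $m\in\{1,2,\dots,\infty\}$. Let $H=X\times\mathbb R$, $U=X\times\{0\}$ and $V=X\times\{d\}$, so that $v=(0,d)$. Take $x_0,q\in U$ with $\|x_0-q\|=R$, let $\alpha_n=\beta_n=0$, and define*
$$Sx=2q-x+v,\qquad Tx=x+v.$$
*Both algorithms have runs, and every run behaves as follows.*

*(a) For (CQ) with $m=1$, we have $\|x_n-q\|=(1/R+2n/d)^{-1}$.*

*(b) For (CQ) with $m\ge2$, we have $n^{1/3}\|x_n-q\|\to(Rd^2/6)^{1/3}$.*

*(c) For (SP) with $m<\infty$, the first $n$ with $\|x_n-q\|\le\varepsilon$ has order $\varepsilon^{-m}$. If $m=\infty$, then $\inf_n\|x_n-q\|>0$.*

*(d) For (SP) with $S$ and $T$ interchanged, $x_2=q$.*

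*Proof.* Here $F=U_0=U$, $\Omega=\{q\}$, $\gamma=R$, $a_n=0$ and $w_n=2(q-x_n)$, and the data are regular. Part (c) follows from Theorem 3.1, Corollary 3.2 and Proposition 3.3. In (d), $w_1=0$ and $C_2=\{u\in U:\langle q-x_0,u-q\rangle\ge0\}$, so $x_2=q$. In (a), the iterate moves towards $q$ by $2e_n^2/(d+2e_n)$, so $1/e_{n+1}=1/e_n+2/d$.

For (b), we use the notation of the proof of Theorem 3.5. We first show by induction that $q\in Q_n$, which also ensures that $C_n\cap Q_n\neq\emptyset$. This is clear for $n=0$. Suppose that $q\in Q_n$.

By (1) and (8), no orthogonal map of $U$ fixing $x_n-x_0$ can, when applied to $h$, increase $\langle p,h\rangle$. For $n=0$, this shows that $h$ is a positive multiple of $p$. For $n\ge1$, it shows that the component of $h$ orthogonal to $\nu$ is a nonnegative multiple of $p^\perp$, unless $p^\perp=0$. In all cases $\langle p,\theta\rangle\ge0$. For $h_t=(1-t)h+tp$ with $0\le t\le1$, we deduce that
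$$d\|h_t\|+2\langle p,h_t\rangle\ge\langle d\theta+2p,h_t\rangle=(1-t)\big(ds+2\langle p,h\rangle\big)+t\big(d\langle p,\theta\rangle+2e^2\big)\ge2e^2.$$
By (1), $[x_{n+1},q]\subset C_n\cap Q_n$. So $x_{n+1}$ is the point of this segment nearest to $x_0$, which means that $q\in Q_{n+1}$.

Theorem 3.5(ii) now gives $e_n\to0$. By (9), $s\sim2e^2/d$, and hence $s'\sim s$. The direction of $h$ found above, together with (12) and (17), gives
$$b=(1-o(1))\rho,\qquad\rho'=|\rho-s|+O(es).$$
If $\rho>2s$ for all large $n$, then (14) shows that the nonnegative sequence $r_n\tau_n$ is eventually strictly increasing. This is impossible, since it tends to $0$. Hence $\rho\le2s$ for arbitrarily large $n$. For such $n$ we have $\rho'\le(1+O(e))s\le2s'$, so the inequality persists.

Thus $\rho=O(e^2)$, and (10) and (11) give
$$g\sim2Re,\qquad g-g'\sim\frac{4e^4}{d^2}\sim\frac{g^4}{4R^4d^2}.$$
It follows that $g_n^{-3}\sim3n/(4R^4d^2)$, that is, $e_n^3\sim Rd^2/(6n)$. □

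Table 1: Order of the number of steps needed for accuracy $\varepsilon$ in Example 4.1

| $m$ | (CQ) | (SP) | (SP), $S$ and $T$ interchanged |
|---|---|---|---|
| $1$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ | $1$ |
| $2$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ | $1$ |
| $3\le m<\infty$ | $\varepsilon^{-3}$ | $\varepsilon^{-m}$ | $1$ |
| $\infty$ | $\varepsilon^{-3}$ | never reached for small $\varepsilon$ | $1$ |

So (CQ) is faster than (SP) on this example as soon as $m\ge4$. The example satisfies all the hypotheses of [6, Theorem 3.2], including the proximal property. That theorem therefore needs an additional assumption in infinite dimensions.

**Example 4.2.** In [6, Example 4.1], $d=2$ and $U_0$ is a segment, which we identify with $[0,2]$. The data are
$$S_0y=\frac{5+2y}7,\qquad T_0y=\frac{3-y}2,\qquad x_0=2,\qquad q=1,\qquad\beta_n=\frac1{n^{200}+6}.$$
By (1), algorithm (CQ) reduces to
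$$e_{n+1}=e_n-\frac{W_n^2}{2(2+W_n)},\qquad W_n=\tfrac32(1-\beta_n)e_n.$$
This gives $e_1=0.7596\ldots$, $e_2=0.5993\ldots$ and $e_3=0.4599\ldots$, in agreement with [6, Table 1]. It also gives $e_n\sim16/(9n)$.

In both examples of [6], $\dim U_0=1$ and $Best_U(T)=\Omega$, so that $\gamma=0$. Those experiments could therefore not display the behaviour described in Theorems 3.1 and 3.5.

## 5. Conclusion

A cut with the additive term $d>0$ removes, near a solution, a set whose diameter is at most quadratic in the error. This limits both algorithms, whatever the parameters.

When $S$ is not redundant, (SP) has to cover part of $Best_U(T)$ with such sets, and $I(\varepsilon)$ is the exact order of its cost for regular finite-dimensional data. For (CQ), the least possible error in dimension one is $(1/R+2n/d)^{-1}$. In higher dimensions, among runs with $q\in Q_n$ infinitely often, the least possible value of $\limsup n^{1/3}\|x_n-q\|$ is $(Rd^2/6)^{1/3}$. For runs that permanently exclude $q$ from $Q_n$, we have proved only Proposition 3.4.

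These limits come from the form of the cut. By Lemma 2.1, the inequality $\|y_n-u\|^2\le\|x_n-u\|^2+d^2$ defines on $U_0$ the usual half-space of [1, 2]. With cuts of this form, either algorithm solves Example 4.1 in one step.
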